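\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The social choice problem under varying equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crespo and S\'anchez-Gabites showed that a generic set of alternatives defined by equality constraints admits a continuous, anonymous and unanimous aggregation rule once the last constraint is set at its optimal level. Here the other constraints define a closed manifold of dimension at least two. We determine how far this result survives when the last constraint depends on $d$ parameters, ranging over a closed orientable manifold, and the rule has to be continuous in them too.

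When genericity is understood in the $\mathcal{C}^2$--topology, as in their theorem, a generic family admits such a rule for $k\geq 2$ agents exactly when $d\leq 2$, or $d\in\{3,4\}$ and $k$ is prime to $6$, or $d=5$ and $k$ is prime to $30$. In the $\mathcal{C}^\infty$--topology the answer is the same for $d\leq 3$. For every $d\geq 4$, however, there is a nonempty $\mathcal{C}^\infty$--open set of families in which each individual problem is solvable and yet every continuous unanimous rule is a dictatorship.
\end{abstract}

\maketitle

\section{Introduction}

In its topological form, the \emph{social choice problem} asks for a rule that turns the alternatives chosen by $k$ agents from a set $X$ into one collective choice. The rule has to be continuous, to ignore the names of the agents (\emph{anonymity}) and to respect their choice when they all agree (\emph{unanimity}). The question goes back to Aumann \cite{aumann} and Eckmann \cite{eckmann}. Over a finite complex it can be solved precisely when the components are contractible; see Chichilnisky and Heal \cite{chiheal} and Weinberger \cite{weinberger}.

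Crespo and S\'anchez-Gabites \cite{csg} studied sets of the form
\[X=\{p\in\R^n : g_i(p)=c_i \text{ for } i=1,\ldots,m\},\qquad m<n,\]
where the first $m-1$ constraints have independent gradients and define a bounded connected set $Y$. Assuming that $g_m|_Y$ has finitely many critical values, they proved that the problem can be solved only if it is \emph{optimally designed}, meaning that $c_m$ is a global optimum of $g_m|_Y$. They also obtained a converse (\cite[Theorem 3]{csg}):

\smallskip
{\it Theorem.} For all $g_m$ in a set that is open and dense in the $\mathcal{C}^2$--topology, the optimally designed problem has a solution.
\smallskip

Three features of this result suggest trying to improve it:
\begin{itemize}
\item It treats one function $g_m$ at a time. An aggregation rule is meant to be agreed upon in advance, whereas the objective of a designer depends on prices and other data that are known only later, and only approximately.
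\item Its proof breaks ties by numbering the finitely many optimal alternatives arbitrarily. Nothing ensures that the numbering can follow a change in the data.
\item A generic function has a single maximizer, so the agents have nothing to disagree about. It is only in families of functions that ties become unavoidable.
\end{itemize}

We therefore keep $Y$ fixed and let the last constraint depend on $d$ parameters, which range over a closed orientable manifold such as the sphere of price directions. For each value of the parameters the constraint is set at its maximum level, and we ask for a rule that is continuous in the parameters as well as in the choices of the agents. The theorem above is the case $d=0$. Our first result says exactly how far it extends:
\smallskip

{\bf Theorem A.} In the $\mathcal{C}^2$--topology, a generic $d$--parameter family of optimally designed problems admits a continuous, anonymous and unanimous rule for $k\geq 2$ agents if, and only if, $k$ is as in the following table.
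\[
\begin{array}{c|c|c|c|c}
d & 1,\,2 & 3,\,4 & 5 & \geq 6\\ \hline
k & \text{any} & \text{prime to } 6 & \text{prime to } 30 & \text{none}
\end{array}
\]
In the remaining cases there is a nonempty open set of families without such a rule.
\smallskip

The positive entries for $d=4$ and $d=5$ are delicate. They are obtained by adding to the objective a ripple whose second derivatives are small but whose higher derivatives are large. If all derivatives are taken into account these entries disappear, and giving up anonymity does not help:
\smallskip

{\bf Theorem B.} In the $\mathcal{C}^\infty$--topology the table remains valid for $d\leq 3$. For every $d\geq 4$ there is a nonempty open set of families in which ties occur, every individual problem is solvable, and \emph{every continuous unanimous rule, for any number of agents, is a dictatorship}.
\smallskip

A toy example shows what can go wrong. The owner of a firm maximizes the profit $b\cdot p$ over a set of production plans $p$, and a committee picks one of the optimal plans. Suppose that the plans are the points $(\cos\theta,\sin\theta,\cos 2\theta,\sin 2\theta)$, or form a thin tube around this curve, and allow prices of either sign. At the prices $(0,0,\cos 2t,\sin 2t)$ the optimal plans are $\theta=t$ and $\theta=t+\pi$. As $t$ runs from $0$ to $\pi$ the prices return to their initial values while the two plans trade places. A continuous rule for two members who disagree must side with the same member all the way, so it cannot be anonymous. Majority voting handles this particular loop when the committee has odd size. With five or more goods, we shall exhibit an open set of technologies for which the only continuous unanimous rules hand every decision to one fixed member (Proposition \ref{prop:linear}).

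Several of the ideas used here have precedents. Counting the ties that cannot be broken symmetrically is familiar from Moulin's work on anonymous and neutral voting rules \cite{moulin}. We assume no neutrality: the symmetries are produced by loops of parameters, and the task is to find out which ones occur and whether they are the only obstruction. The last step towards a dictator is the ultrafilter argument of Kirman and Sondermann \cite{ks}, with the description of ultrafilters by partitions into three sets due to Galvin and Horn \cite{gh}. Within the topological model, Chichilnisky \cite{chi} showed that Pareto--type axioms make a rule homotopic to a dictatorship, whereas in Theorem B the rule is equal to one. The passage from a single space to a family parallels the parametrized motion planning of Cohen, Farber and Weinberger \cite{cfw}, and we rely on the known local structure of maxima in generic families \cite{bry1,bry2,mather}. We know of no earlier treatment of the parametric version of the problem of \cite{csg}.

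Section \ref{sec:model} describes the model and contains the formal statements, Theorems \ref{teo:nec}, \ref{teo:suf} and \ref{teo:dict}. They are proved in Sections \ref{sec:nec}, \ref{sec:suf} and \ref{sec:dict}, each of which opens with an outline. Three technical lemmas are left to Appendices A and B.

\section{Formal statement of results} \label{sec:model}

\subsection{The model with parameters} Throughout the paper $Y\subseteq\R^n$ is a closed connected smooth manifold of dimension $N\geq 2$, where closed means compact and without boundary. The hypotheses of \cite{csg} give such a manifold, with $N=n-m+1$. The parameters range over a closed connected orientable manifold $B$ of dimension $d\geq 1$. Apart from this, $Y$ and $B$ are arbitrary.

Only the values of the last constraint on $Y$ matter, so we define a \emph{family} to be a function $g\in\mathcal{C}^\infty(B\times Y,\R)$. Optimal design assigns to each $b\in B$ the set of alternatives
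\[X_b=X_b(g)=\{p\in Y : g(b,p)=c(b)\},\qquad c(b)=\max_{p\in Y} g(b,p),\]
whose elements we call \emph{maximizers}. (Minima are dealt with by changing the sign of $g$.) We shall often use that if $h_\nu\to g$ uniformly and $b_\nu\to b$, then every limit of points of $X_{b_\nu}(h_\nu)$ belongs to $X_b(g)$.

A \emph{profile} of $k$ agents is an element of the compact set
\[E_k(g)=\{(b,p_1,\ldots,p_k)\in B\times Y^k : p_i\in X_b \text{ for every } i\},\]
and its \emph{support} is the set $\{p_1,\ldots,p_k\}$. A \emph{rule} for $k$ agents is a continuous map $F:E_k(g)\longrightarrow Y$ such that
\[F(b,p_1,\ldots,p_k)\in X_b \qquad\text{and}\qquad F(b,p,\ldots,p)=p.\]
Thus continuity and unanimity are part of the definition. The rule is \emph{anonymous} if it is invariant under permutations of the $p_i$. It is \emph{dictatorial} if there is an agent $i$ such that $F(b,p_1,\ldots,p_k)=p_i$ for every profile.

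\subsection{Our results} Let $K_d$ be the set of integers $k\geq 2$ allowed by the table in Theorem A. It consists of all of them for $d\leq 2$, of those prime to $6$ for $d=3,4$, and of those prime to $30$ for $d=5$, and it is empty for $d\geq 6$.

\begin{theorem} \label{teo:nec} There is a nonempty $\mathcal{C}^2$--open set of families that admit no anonymous rule for any number of agents $k\geq 2$ outside $K_d$.
\end{theorem}

The obstruction lies over closed curves in $B$ along which $X_b$ consists of at most five nondegenerate maximizers. Each of the individual problems involved is therefore solvable.

\begin{theorem} \label{teo:suf} The families that admit an anonymous rule for every $k\in K_d$ contain:
\begin{enumerate}
\item[(i)] a set that is open and dense in the $\mathcal{C}^2$--topology, if $d\leq 5$;
\item[(ii)] a set that is open and dense in the $\mathcal{C}^\infty$--topology, if $d\leq 3$.
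\end{enumerate}
\end{theorem}

\begin{theorem} \label{teo:dict} Let $d\geq 4$. There is a nonempty $\mathcal{C}^\infty$--open set of families such that every $X_b$ is finite, some $X_b$ has more than one point, and for every $k\geq 2$ every rule is dictatorial. In particular these families admit no anonymous rule for any $k\geq 2$.
\end{theorem}

Theorem A follows from Theorems \ref{teo:nec} and \ref{teo:suf}.(i), and Theorem B from Theorems \ref{teo:nec}, \ref{teo:suf}.(ii) and \ref{teo:dict}. If we are free to choose $Y$, the objective in Theorem \ref{teo:dict} can be linear:

\begin{proposition} \label{prop:linear} For every $n\geq 5$ there is a nonempty $\mathcal{C}^\infty$--open set of closed connected hypersurfaces $Y\subseteq\R^n$ for which the family $g(b,p)=b\cdot p$, with $b\in S^{n-1}$, has the properties listed in Theorem \ref{teo:dict}.
\end{proposition}

\subsection{Versal families} \label{subsec:versal} We call a family $g$ \emph{versal} if the following holds at every $b_0\in B$. The set $X_{b_0}=\{x_1,\ldots,x_j\}$ is finite. Near each $x_i$ there are coordinates $(s,v)\in\R\times\R^{N-1}$ on $Y$, depending smoothly on $b$ and centred at $x_i$ when $b=b_0$, in which
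\begin{equation} \label{eq:normal}
g(b,p)=\sum_{a=0}^{2l_i-2}\lambda_{i,a}(b)\,s^a-s^{2l_i}-|v|^2 \qquad (l_i\geq 1).
\end{equation}
Finally, the functions
\begin{equation} \label{eq:lambda}
\lambda_{i,a}\quad (a\geq 1) \qquad\text{and}\qquad \lambda_{i,0}-\lambda_{1,0}\quad (i\geq 2)
\end{equation}
vanish at $b_0$ and have linearly independent differentials there. Counting them gives
\begin{equation} \label{eq:count}
\sum_{i=1}^j(2l_i-1)\leq d+1.
\end{equation}
The maximizer $x_i$ is nondegenerate exactly when $l_i=1$. For $b$ close to $b_0$, at most $l_i$ points of $X_b$ lie near $x_i$.

We take two standard facts from singularity theory. The first is the versality theorem for the singularities $A_{2l-1}$; see \cite{agv}. The second comes from the openness of versality and from multijet transversality, maxima of corank at least two having codimension at least seven; see \cite{bry1,bry2,mather,wall}. Write $Q_x$ for the algebra of smooth germs at $x\in Y$ modulo the ideal generated by the first derivatives of $g(b_0,\cdot)$.
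\begin{itemize}
\item[({\it a}\/)] Suppose that at each $x_i\in X_{b_0}$ the Hessian has corank at most one and $Q_{x_i}$ is finite dimensional. Then every smooth deformation of $g(b_0,\cdot)$, with any number of parameters, can be written in the form \eqref{eq:normal} with the functions \eqref{eq:lambda} vanishing at $b_0$. Their differentials are independent if, and only if, the constant $1$ and the derivatives of $g$ with respect to the parameters at $b_0$ span $\bigoplus_i Q_{x_i}$.
\item[({\it b}\/)] In the $\mathcal{C}^\infty$--topology the versal families form an open set. It is dense if $d\leq 5$.
\end{itemize}

Let $\mathrm{Conf}(Y)$ be the disjoint union, over $j\geq 1$, of the manifolds of $j$--element subsets of $Y$. The space of \emph{$j$--fold ties} of $g$ is
\[T_j=\{(b,S)\in B\times\mathrm{Conf}(Y) : S\subseteq X_b,\ |S|=j\}.\]
Following the points of $S$ along a loop in $T_j$ permutes them. This permutation is the \emph{monodromy} of the loop. The next two lemmas are proved in Appendix A.

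\begin{lemma} \label{lem:ties} Let $g$ be versal. If $|X_b|\geq d$ then all the points of $X_b$ are nondegenerate. The space $T_j$ is empty for $j>d+1$ and finite for $j=d+1$. The space $T_d$ is a one--dimensional manifold, possibly noncompact and with boundary, and the monodromy around each of its circles is an even permutation.
\end{lemma}

\begin{lemma} \label{lem:stable} Let $g$ be versal. For every $h$ sufficiently close to $g$ in the $\mathcal{C}^\infty$--topology there is a diffeomorphism $(b,p)\longmapsto(\phi(b),\Phi_b(p))$ of $B\times Y$, with $\phi$ a diffeomorphism of $B$, such that $\Phi_b(X_b(g))=X_{\phi(b)}(h)$ for every $b$.
\end{lemma}

\section{The necessity of the arithmetic condition (proof of Theorem \ref{teo:nec})} \label{sec:nec}

\subsection{Outline of the argument} Let $\sigma$ be a permutation of $\{1,\ldots,j\}$. We say that a family \emph{realizes} $\sigma$ if there are a loop $b(t)$ in $B$ and paths $x_1(t),\ldots,x_j(t)$ in $Y$, distinct for each $t\in[0,1]$, such that
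\[X_{b(t)}=\{x_1(t),\ldots,x_j(t)\}\qquad\text{and}\qquad x_i(1)=x_{\sigma(i)}(0).\]
The toy example realizes a transposition, and this excludes even numbers of agents. In the same way every permutation without fixed points excludes certain values of $k$. A tie among $j$ alternatives imposes $j-1$ conditions on the parameters, so a loop of such ties can survive perturbations when $j\leq d$. For $j=d$ the orientation of $B$ adds a parity condition.

\subsection{Realizing a permutation} Here and in Section \ref{sec:dict}, a \emph{bump} is a smooth, nonnegative, compactly supported function $\beta$ on a Euclidean space whose maximum is $1$ and is attained only at the origin, with a nondegenerate Hessian.

\begin{lemma} \label{lem:realize} Let $\sigma$ be a permutation of $j\geq 2$ letters. Assume that $j<d$, or that $j=d$ and $\sigma$ is even. Given an open ball $U\subseteq B$, there is a family $g$ supported in $U\times Y$ such that every family that is sufficiently $\mathcal{C}^2$--close to $g$ on $U\times Y$ realizes $\sigma$.
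\end{lemma}

\begin{proof} Let $W=\{y\in\R^j:\sum_i y_i=0\}$ and put $(\sigma^*y)_i=y_{\sigma(i)}$. The determinant of $\sigma^*$ on $W$ is the sign of $\sigma$. By hypothesis there is an orthogonal map $R$ of $\R^{d-j}$ with the same determinant. The quotient $M$ of $\R\times W\times\R^{d-j}$ by the relation
\[(t,y,z)\sim(t+1,\sigma^*y,Rz)\]
is then an orientable vector bundle over the circle. Hence it is diffeomorphic to $S^1\times\R^{d-1}$, and we may identify it with an open subset of $U$.

Take a chart $\R^N\subseteq Y$. Since $N\geq 2$ there are smooth curves $x_1,\ldots,x_j:\R\longrightarrow\R^N$, distinct at each time, with $x_i(t+1)=x_{\sigma(i)}(t)$. Let $\beta$ be a bump with support so small that the terms of
\[G(t,y,z,p)=\sum_{i=1}^j(1+y_i)\,\beta(p-x_i(t))\]
have disjoint supports. This function is well defined on $M\times Y$. We obtain $g$ by multiplying it by a compactly supported function on $M$ that equals $1$ where $|y|,|z|\leq 1/2$, and extending by zero.

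Let $h$ be $\mathcal{C}^2$--close to $g$ on $U\times Y$ and consider the parameters $(t,y,0)$ with $|y|\leq 1/2$. By the implicit function theorem $h$ has exactly one critical point $x_i'(t,y)$ near $x_i(t)$. It is a nondegenerate local maximum, its value $v_i(t,y)$ is $\mathcal{C}^1$--close to $1+y_i$, and every maximizer is one of these $j$ points. The orthogonal projection of $(v_1,\ldots,v_j)$ onto $W$ is, as a function of $y$, $\mathcal{C}^1$--close to the identity. It therefore has a unique zero $y(t)$, which is continuous in $t$, and uniqueness gives $y(t+1)=\sigma^*y(t)$. The loop $b(t)=[t,y(t),0]$ and the paths $x_i'(t,y(t))$ realize $\sigma$.
\end{proof}

\subsection{The proof of Theorem \ref{teo:nec}} Suppose that a family realizes a permutation $\sigma$ without fixed points, and that $k=a_1+\cdots+a_j$ for positive integers with $a_{\sigma(i)}=a_i$. Let $F$ be an anonymous rule for $k$ agents, and let a fixed group of $a_i$ agents choose $x_i(t)$ at the parameter $b(t)$. By continuity the outcome is $x_i(t)$ for an index $i$ that does not depend on $t$. The profiles at $t=0$ and $t=1$ differ only by a permutation of the agents. Hence $x_i(0)=x_i(1)=x_{\sigma(i)}(0)$, which is impossible.

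Lemma \ref{lem:realize} now gives the following obstructions:
\begin{itemize}
\item for $d\geq 3$, the permutations $(1\,2)$ and $(1\,2\,3)$ exclude the multiples of $2$ and of $3$;
\item for $d\geq 5$, the permutation $(1\,2\,3\,4\,5)$ excludes the multiples of $5$;
\item for $d\geq 6$, the permutation $(1\,2)(3\,4\,5)$ excludes all $k=2a+3$ with $a\geq 1$.
\end{itemize}
Together they cover every $k\geq 2$ outside $K_d$. Apply the lemma in disjoint balls to the permutations available for the given $d$, and add up the resulting families. A small $\mathcal{C}^2$--neighbourhood of the sum is the required open set. \qed

\section{The sufficiency of the arithmetic condition (proof of Theorem \ref{teo:suf})} \label{sec:suf}

\subsection{Outline of the argument} It is natural to try to elect an alternative that is singled out by its number of votes. The trouble is that two maximizers can merge at a degenerate one. Their votes are then added and the winner may jump. For $d\leq 3$ there are so few mergers that a median rule accommodates them. For $d\geq 4$ this is no longer possible in general, as Theorem \ref{teo:dict} shows.

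For part (i) we therefore perturb the family so that the maximizers fall into clusters that neither split nor merge, and we count votes by cluster. The following lemma, proved in Appendix B, provides the clusters and a way of choosing a point in each of them.

\begin{lemma} \label{lem:cluster} Every $\mathcal{C}^2$--neighbourhood of a versal family contains a nonempty $\mathcal{C}^2$--open set $\mathcal{U}$ with the following property. There are a continuous function $w:B\times Y\longrightarrow\R$ and, on each set $X_b(h)$ with $h\in\mathcal{U}$, a reflexive and symmetric relation called \emph{adjacency}, such that:
\begin{enumerate}
\item whether $p,q\in X_b(h)$ are adjacent is a locally constant function of $(h,b,p,q)$;
\item on every nonempty finite subset of $X_b(h)$ that is connected under adjacency, $w(b,\cdot)$ attains its minimum at exactly one point.
\end{enumerate}
\end{lemma}

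When $k\in K_d$, counting votes will fail to single out a cluster only if there are at least $d$ clusters. Lemma \ref{lem:ties} describes these ties well enough to break them by hand.

\subsection{Marking the large ties} \label{subsec:mark} Assume that $d\leq 5$ and let $\mathcal{U}$ be as in Lemma \ref{lem:cluster}. The \emph{clusters} of a finite set $S\subseteq X_b(h)$ are the connected components of the adjacency graph on $S$. Put $J=2$ if $d\leq 2$ and $J=5$ if $3\leq d\leq 5$, so that $J\geq d$. For $h\in\mathcal{U}$ let
\[Z(h)=\{(b,S)\in B\times\mathrm{Conf}(Y): S\subseteq X_b(h) \text{ has at least $J$ clusters}\}.\]
Using ({\it b}\/), fix a versal family $g^*\in\mathcal{U}$.

\begin{lemma} \label{lem:Z} The set $Z(g^*)$ is compact, and each of its neighbourhoods contains $Z(h)$ for all $h$ sufficiently $\mathcal{C}^2$--close to $g^*$.
\end{lemma}

\begin{proof} Let $h_\nu\to g^*$ in the $\mathcal{C}^2$--topology and let $(b_\nu,S_\nu)\in Z(h_\nu)$. Both claims follow if we find a subsequence that converges to a point of $Z(g^*)$. We may assume that $b_\nu\to b$ and that $J$ pairwise nonadjacent points of $S_\nu$ converge. By Lemma \ref{lem:cluster}.(1) their limits are pairwise nonadjacent, hence distinct. Thus $|X_b(g^*)|\geq J\geq d$, and all the points of $X_b(g^*)$ are nondegenerate by Lemma \ref{lem:ties}. Each of them has a neighbourhood containing at most one critical point of $h_\nu(b_\nu,\cdot)$ for large $\nu$. So a subsequence of $S_\nu$ converges in $\mathrm{Conf}(Y)$ to some $S\subseteq X_b(g^*)$, and the adjacency graphs eventually agree. Hence $(b,S)\in Z(g^*)$.
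\end{proof}

A \emph{mark} on a finite set $S$ will mean either a point of $S$ or, if $|S|=5$, a $5$--cycle on $S$. Marked sets form a covering space of $\mathrm{Conf}(Y)$ with finite fibres.

\begin{lemma} \label{lem:mark} There is a continuous choice of marks on a compact neighbourhood $Z'$ of $Z(g^*)$ in $B\times\mathrm{Conf}(Y)$, which uses $5$--cycles only if $d=5$.
\end{lemma}

\begin{proof} Consider the spaces of ties of $g^*$. By Lemma \ref{lem:ties} the set $Z(g^*)$ lies in $T_d\cup T_{d+1}$, and it can meet $T_d$ only if $J=d$; that is, if $d=2$ or $d=5$. On the finite set $T_{d+1}$ we mark arbitrary points.

Now let $d\in\{2,5\}$. On a component of $T_d$ that is an interval, or a circle whose monodromy has a fixed point, a point of $S$ can be marked continuously. On any other component the monodromy is even and has no fixed point. There is no such permutation of two letters, and those of five letters are the $5$--cycles. In this last case we orient the circle and mark each $(b,S)$ with the monodromy based at it.

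Finally, a section of a covering space over a compact subset of a manifold extends to a neighbourhood of that subset.
\end{proof}

\subsection{The proof of Theorem \ref{teo:suf}.(i)} By ({\it b}\/) and Lemma \ref{lem:cluster}, every nonempty $\mathcal{C}^2$--open set of families contains a set $\mathcal{U}$ as above. By Lemma \ref{lem:Z}, the inclusion $Z(h)\subseteq Z'$ holds for all $h$ in a $\mathcal{C}^2$--neighbourhood of $g^*$ in $\mathcal{U}$. This neighbourhood does not depend on $k$. It is therefore enough to construct an anonymous rule for every such $h$ and every $k\in K_d$.

Split the support of a profile into clusters, and let the \emph{weight} of a cluster be the number of agents who choose a point in it. By Lemma \ref{lem:cluster}.(1) the resulting partition of the agents is locally constant on $E_k(h)$. Call the profile \emph{balanced} if no weight occurs exactly once. The balanced profiles form an open and closed set, invariant under permutations of the agents, so we may treat them separately.
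\smallskip

(1) \emph{Profiles that are not balanced.} Among the weights that occur exactly once take the largest, and let $F$ be the point of the corresponding cluster at which $w(b,\cdot)$ is smallest. This is well defined by Lemma \ref{lem:cluster}.(2), and it is anonymous. Along a convergent sequence of profiles the set of agents in the selected cluster is eventually constant. Any limit point of the outcomes then minimizes $w$ on the selected cluster of the limit profile. That minimizer is unique, so $F$ is continuous.
\smallskip

(2) \emph{Balanced profiles.} These have at least two clusters. If there are two or four then $k$ is even, and if there are three then $k$ is a multiple of $3$. Since $k\in K_d$, there are at least $J$ clusters. Hence the support $S$ satisfies $(b,S)\in Z'$ and carries a mark.

If the mark is a point, let $F$ be that point. If it is a $5$--cycle $\sigma$, then $d=5$ and the clusters are the five points of $S$. Their weights are not all equal, because $k$ is prime to $5$, so they are $a,a,a',a',a'$ with $a\neq a'$. The two points of weight $a$ can be named $x$ and $y$ in exactly one way so that $y\in\{\sigma(x),\sigma^2(x)\}$. We let $F=x$.

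This is again anonymous. Since $Z'$ is compact, distinct points in the support of a balanced profile are a uniform distance apart. Thus $(b,S)$ varies continuously in $Z'$ with locally constant weights, and $F$ is continuous. \qed

\subsection{The proof of Theorem \ref{teo:suf}.(ii)} By ({\it b}\/) it suffices to construct anonymous rules for a versal family. We denote the support of a profile by $S$.

Let $d\leq 2$. By Lemma \ref{lem:ties} a point of $S$ can be chosen continuously on each $T_j$, because the only even permutation of two letters is the identity. Let $F$ be this point. If all the points of $X_{b_0}$ are nondegenerate then, near a profile over $b_0$, the pair $(b,S)$ varies continuously in a single $T_j$, so $F$ is continuous there. Otherwise \eqref{eq:count} shows that $X_{b_0}$ is a single point, and continuity follows from $F\in X_b$.

Now let $d=3$ and let $k$ be prime to $6$. By \eqref{eq:count} there is one further possibility, namely $X_{b_0}=\{x_1,x_2\}$ with $l_1=2$ and $l_2=1$. The three functions \eqref{eq:lambda} are then coordinates on $B$. The polynomial $\lambda_{1,1}s+\lambda_{1,2}s^2-s^4$ has two global maxima exactly when $\lambda_{1,1}=0$ and $\lambda_{1,2}>0$. So the parameters near $b_0$ with three maximizers form the single arc
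\begin{equation} \label{eq:arc}
\lambda_{1,1}=0,\qquad \lambda_{1,2}>0,\qquad \lambda_{2,0}-\lambda_{1,0}=\lambda_{1,2}^2/4.
\end{equation}
Two of the three maximizers merge as the arc approaches $b_0$. The arc therefore runs out to an end of a component of $T_3$ that is an interval.

An interval has two ends, and any two pairs in a set of three points have a point in common. On each interval of $T_3$ we can thus order the three points continuously so that a pair which merges at an end is consecutive. Define $F$ as follows:
\begin{itemize}
\item if $|S|\leq 2$, take the point chosen by the majority ($k$ is odd);
\item if $(b,S)$ lies on an interval of $T_3$, take the median of the $k$ choices in the order just fixed;
\item if $(b,S)$ lies on a circle of $T_3$, take the point with the largest number of votes among the numbers that occur exactly once ($k$ is not a multiple of $3$);
\item if $(b,S)$ lies in the finite set $T_4$, take a point of $S$ fixed in advance.
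\end{itemize}
This is anonymous and unanimous. As before, it is continuous over $b_0$ if $X_{b_0}$ is a single point or consists of nondegenerate points. In the remaining case let $x\in\{x_1,x_2\}$ be the majority choice in a profile over $b_0$. In every nearby profile more than half of the agents choose points close to $x$. If its support has at most two points, the outcome is close to $x$. If it has three, the parameter lies on the arc \eqref{eq:arc} and the points close to $x$ are consecutive, so the median is one of them. Hence $F$ is continuous. \qed

\section{The emergence of a dictator (proof of Theorem \ref{teo:dict})} \label{sec:dict}

\subsection{Outline of the argument} The median rule worked because, along a curve of triple ties, at most two of the three pairs can merge. With four parameters the triple ties form surfaces, and all three pairs may merge on the same one. We first exhibit this for alternatives on a circle, and show that continuity then turns the winning coalitions into an ultrafilter. Next we check that the example is versal. This allows us to transplant it to any $B$ and $Y$ and to perturb it by means of Lemma \ref{lem:stable}.

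\subsection{A family on the circle} Let $d\geq 4$ and $D=\lceil (d+1)/2\rceil\geq 3$. Let $\gamma(\theta)\in\R^{d+1}$ consist of the first $d+1$ entries of Carath\'eodory's curve \cite{cara}
\[(\cos\theta,\ \sin\theta,\ \cos 2\theta,\ \sin 2\theta,\ \cos 3\theta,\ \ldots),\]
and put $f(b,\theta)=b\cdot\gamma(\theta)$ for $b\in S^d$. The definitions of Section \ref{sec:model} make sense with the circle in place of $Y$.

Let $V$ be the span of $1$ and the components of $\gamma$. It consists of all trigonometric polynomials of degree at most $D$, except that $\sin D\theta$ is missing when $d$ is even. Any nonzero $\varphi\in V$ that is nonnegative and has a zero is a positive multiple of $c(b)-f(b,\cdot)$ for a unique $b=b(\varphi)$. This $b$ depends continuously on $\varphi$, and $X_b$ is the zero set of $\varphi$. For a tuple of angles $x=(x_1,\ldots,x_j)$ let
\[\varphi_x(\theta)=\prod_{i=1}^j\bigl(1-\cos(\theta-x_i)\bigr),\]
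and call $x$ \emph{admissible} if $\varphi_x\in V$. The top harmonic of $\varphi_x$ is a nonzero multiple of $\cos(j\theta-\sum_i x_i)$. Hence every tuple with $j<D$ is admissible, and a tuple with $j=D$ is admissible if and only if $d$ is odd or $\sum_i x_i\in\pi\mathbb{Z}$.

Distinct points $x_1,\ldots,x_j$ of $X_b$ always form an admissible tuple. Indeed, they are at least double zeros of $c(b)-f(b,\cdot)$, which has at most $2D$ zeros counted with multiplicity. Thus $j\leq D$, and if $j=D$ then $c(b)-f(b,\cdot)$ is a multiple of $\varphi_x$.

\begin{proposition} \label{prop:circle} Every rule for $f$ is dictatorial. This remains true for rules defined only over the parameters $b$ with $|X_b|\geq 2$.
\end{proposition}

\begin{proof} Let $F$ be such a rule. We need only consider profiles whose support has at least two points.
\smallskip

(1) \emph{The outcome belongs to the support and does not depend on $b$.} Let the tuple $x$ list the support of a profile over $b$, and put
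\[\varphi_t=(1-t)\bigl(c(b)-f(b,\cdot)\bigr)+t\varphi_x\qquad (0\leq t\leq 1).\]
For $t>0$ the zero set of $\varphi_t$ is exactly the support. So $F(b(\varphi_t),p_1,\ldots,p_k)$ is a constant point of the support for $t>0$, and by continuity also for $t=0$.

We draw one consequence. Move an admissible tuple $x(t)$ continuously, with the parameter $b(\varphi_{x(t)})$ and with each agent attached to one of the entries. Then $F$ selects the same entry for as long as the entries stay distinct, and also at the moment when two of them meet.
\smallskip

(2) \emph{Winning coalitions.} All pairs are admissible, because $D\geq 3$, and the ordered pairs of distinct points of the circle form a connected space. Suppose that a nonempty proper set of agents $A$ chooses $x_1$ and the others choose $x_2\neq x_1$. By (1), whether the outcome is $x_1$ depends only on $A$. If it is, we call $A$ \emph{winning}. We also declare the set of all agents to be winning and the empty set not to be. Then exactly one of $A$ and its complement is winning.
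\smallskip

(3) \emph{In any profile, the agents who chose the outcome form a winning coalition.} We use induction on the size $j$ of the support, the case $j=2$ being the definition. If $j\geq 3$, there are two points of the support, both different from the outcome, that bound an arc containing no other point of the support. Move them along this arc towards each other, at equal speeds, until they meet. The sum of the angles is constant, so the tuple remains admissible. By (1) the outcome and the agents who chose it do not change, and the support now has $j-1$ points.
\smallskip

(4) \emph{In a partition of the agents into three sets, exactly one set is winning.} If one of the sets is empty this follows from (2). Otherwise let the three sets choose the entries of the admissible triple $(0,2\pi/3,-2\pi/3)$. Fix one set and merge the points of the other two as in (3). This shows that the fixed set is winning if, and only if, its point was the outcome.
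\smallskip

(5) \emph{The dictator.} Let $A$ be a minimal winning coalition. If $A$ could be split into two nonempty sets, neither they nor the complement of $A$ would be winning, contrary to (4). So $A=\{i\}$ for some agent $i$. By (4) no two winning coalitions are disjoint, so all of them contain $i$. By (3) the outcome is always $p_i$.
\end{proof}

\begin{lemma} \label{lem:fversal} The family $f$ is versal.
\end{lemma}

\begin{proof} Let $\varphi=c(b)-f(b,\cdot)$ have zeros $x_i$ of orders $2l_i$. Then $Q_{x_i}$ is the algebra of jets of order $2l_i-2$ at $x_i$, and $\sum_i(2l_i-1)\leq 2D-1$. The trigonometric polynomials of degree less than $D$ form a space of dimension $2D-1$ whose nonzero elements have at most $2D-2$ zeros, counted with multiplicity. They therefore solve every Hermite interpolation problem with at most $2D-1$ conditions, and so $V$ maps onto $\bigoplus_i Q_{x_i}$. Now $V$ is spanned by $1$, $\varphi$ and the derivatives of $f$ along $T_bS^d$, and $\varphi$ maps to zero. The lemma follows from ({\it a}\/).
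\end{proof}

\subsection{The proof of Theorem \ref{teo:dict}} At $b_*=(1,0,\ldots,0)$ the function $f(b_*,\theta)=\cos\theta$ has a single maximizer, which is nondegenerate. Choose a smooth map $\kappa:B\longrightarrow S^d$ that takes an open ball diffeomorphically onto $S^d\setminus\{b_*\}$ and the rest of $B$ to $b_*$. Since $N\geq 2$, we may identify an open subset of $Y$ with $S^1\times\R^{N-1}$. Take a constant $C>\max|f|$ and a bump $\beta$ on $\R^{N-1}$, and define
\[g(b,\theta,v)=\bigl(C+f(\kappa(b),\theta)\bigr)\,\beta(v),\]
extended by zero to the rest of $Y$.

We have $X_b(g)=X_{\kappa(b)}(f)\times\{0\}$. These sets are finite, ties occur, and all the ties lie over the ball on which $\kappa$ is a diffeomorphism. By Proposition \ref{prop:circle} every rule for $g$ is dictatorial.

At a maximizer, the derivatives of $g$ with respect to $v$ generate the same ideal as the coordinates $v$. So the algebras $Q_x$ for $g$ are those for $f$, and in them the derivatives of $g$ with respect to $b$ equal those of $f(\kappa(b),\theta)$. By ({\it a}\/) and Lemma \ref{lem:fversal}, $g$ satisfies the condition of versality over the ball. It does so trivially elsewhere, since there the maximizer is unique and nondegenerate.

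Lemma \ref{lem:stable} now applies. For $h$ close to $g$, its diffeomorphism identifies the sets of alternatives, the rules and the dictatorial rules of $h$ with those of $g$. \qed

\begin{proof}[Proof of Proposition \ref{prop:linear}] Take $d=n-1$ and let $Y$ be the boundary of a tube of small radius $\tau$ around the embedded curve $\gamma$. Write $f'=\partial f/\partial\theta$. The maximum of $b\cdot p$ on the normal sphere at $\gamma(\theta)$ is
\[\tilde f=f+\tau\sqrt{1-(f')^2/|\gamma'|^2}.\]
Hence the maximizers of $b\cdot p$ on $Y$ are the points $\gamma(\theta)+\tau b$ with $\theta\in X_b(f)$, and by Proposition \ref{prop:circle} this family has the required properties.

Near these points the maximum on each normal sphere is nondegenerate, so the criterion ({\it a}\/) can be tested on $\tilde f$. There we can write $\tilde f=f+\tau-\alpha\,(f')^2$ with $\alpha$ smooth and positive. Thus
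\[\tilde f'=f'\,(1-2\alpha f''-\alpha'f'),\]
and the second factor is at least $1$ at a maximizer. So $\tilde f$ and $f$ have the same algebras $Q_x$, and their derivatives with respect to $b$ agree in them. The family is therefore versal. A hypersurface close to $Y$ is the image of an embedding $\iota$ close to the inclusion, and Lemma \ref{lem:stable} applies to the family $b\cdot\iota(p)$.
\end{proof}

\section{Appendix A: proofs of Lemmas \ref{lem:ties} and \ref{lem:stable}}

\begin{proof}[Proof of Lemma \ref{lem:ties}] By \eqref{eq:count} we have $|X_b|\leq d+1$, and $|X_b|\leq d-1$ if some maximizer is degenerate.

Suppose that every neighbourhood of $b_0$ contains a parameter with $d+1$ maximizers. Then $\sum_i l_i\geq d+1$ at $b_0$, so \eqref{eq:count} forces $j=d+1$ and all $l_i=1$. The $d$ independent equations $\lambda_{i,0}=\lambda_{1,0}$ show that $b_0$ is the only such parameter nearby. Since $B$ is compact, $T_{d+1}$ is finite.

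Let $(b_0,S)\in T_d$ with $S=\{x_1,\ldots,x_d\}$. If $S=X_{b_0}$, then near this point $T_d$ is identified with the smooth curve $\lambda_{1,0}=\cdots=\lambda_{d,0}$ in $B$. If $X_{b_0}$ has one more point, it is identified with the half of that curve on which $\lambda_{1,0}\geq\lambda_{d+1,0}$. Thus $T_d$ is a one--dimensional manifold with boundary.

A circle in $T_d$ projects to an immersed closed curve in $B$, whose conormal bundle is orientable because $B$ is. Each $\lambda_{i,0}$ is the value of $g$ at the local maximum that continues $x_i$, so it can be followed along the curve. The map $y\longmapsto\sum_i y_i\,{\rm d}\lambda_{i,0}$ identifies $\{y\in\R^d:\sum_i y_i=0\}$ with the conormal space. After one turn this identification has been composed with the monodromy, acting by permutation of the coordinates. The determinant of that action is the sign of the monodromy, which must therefore be positive.
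\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}] We use the homotopy method of Thom and Mather. By ({\it b}\/) we may assume that $G(t,\cdot,\cdot)=(1-t)g+th$ is versal for all $t$ in an open interval $I\supseteq[0,1]$.

Fix $(t_0,b_0)\in I\times B$. By ({\it a}\/), near the maximizers at this point $G$ has the form \eqref{eq:normal} with coefficients $\lambda_{i,a}(t,b)$. The functions \eqref{eq:lambda} have independent differentials with respect to $b$ alone. Hence near $(t_0,b_0)$ there is a vector field $\xi=\partial_t+(\text{a field tangent to }B)$ that annihilates all of them. Lift $\xi$ to a field $\Xi$ on the product with $Y$ that keeps the coordinates $(s,v)$ constant near each maximizer. Over a small neighbourhood of $(t_0,b_0)$ we then have $\Xi G=\xi\lambda_{1,0}$ near all the maximizers.

A partition of unity on $I\times B$ now gives a global field $\xi$ of the same form, a lift $\Xi$, and a function $\alpha(t,b)$ such that $\Xi G=\alpha$ on a neighbourhood of the set of all maximizers. Integrating $\Xi$ from $t=0$ gives diffeomorphisms $(b,p)\longmapsto(\phi^t(b),\Phi^t_b(p))$. For fixed $b$ consider the functions
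\[G_t(p)=G\bigl(t,\phi^t(b),\Phi_b^t(p)\bigr)-\int_0^t\alpha(r,\phi^r(b))\,{\rm d}r.\]
For $t$ close to any $t_0$, the function $G_t$ coincides with $G_{t_0}$ on a fixed neighbourhood of the maximizers of $G_{t_0}$, and this neighbourhood contains all the maximizers of $G_t$. The set of maximizers of $G_t$ is thus locally constant in $t$, hence constant. Take $\phi=\phi^1$ and $\Phi_b=\Phi_b^1$.
\end{proof}

\section{Appendix B: proof of Lemma \ref{lem:cluster}}

Let $g$ be versal and let $\Delta\subseteq B\times Y$ be the compact set of its degenerate maximizers. Two maximizers can be close to each other only near $\Delta$, and they are then almost aligned with the kernel of the Hessian. We shall add to $g$ a ripple of period $2\pi\delta$ in that direction, and prove that no two maximizers are then exactly one and a half periods apart. This gap defines adjacency. (If $\Delta$ is empty, take $O=K=\emptyset$ below. Adjacency is then equality.)

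At a point of $\Delta$ the Hessian of $g(b,\cdot)$ has a one--dimensional kernel $L\subseteq T_pY\subseteq\R^n$. Extend $L$ to a continuous line field on an open neighbourhood $O$ of $\Delta$, for instance as the eigenline of the largest eigenvalue of the Riemannian Hessian. Since $L$ need not be orientable, the phase of the ripple will be defined only up to sign.
\smallskip

{\it Assertion 1.} After shrinking $O$, there is a smooth function $u(b,p,e)$ on the double cover of $O$ formed by the unit vectors $e\in L(b,p)$, such that $u(b,p,-e)=-u(b,p,e)$ and the derivative of $u$ with respect to $p$ in the direction $e$ is positive.

\begin{proof} Let $x_1,\ldots,x_r$ be the degenerate maximizers at $b_0$ and pick unit vectors $e_i\in L(b_0,x_i)$. Choose a neighbourhood $U$ of $b_0$ and disjoint neighbourhoods $I_i$ of the $x_i$ so that the sets $U\times I_i$ lie in $O$ and cover the part of $\Delta$ over $U$, and so that $L$ is nowhere orthogonal to $e_i$ on $U\times I_i$. On $U\times I_i$ put
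\[u_U(b,p,e)=\operatorname{sign}(e\cdot e_i)\ e_i\cdot p.\]
This function has both properties. Cover $B$ by finitely many such sets $U$ and take a subordinate partition of unity $\chi_U(b)$. The sum $u=\sum_U\chi_Uu_U$ is defined near $\Delta$. It retains both properties because the $\chi_U$ do not depend on $p$.
\end{proof}

The functions $u^2$ and $\cos(u/\delta)$ are well defined on $O$. When we compare the values of $u$ at nearby points $p,q$ over the same $b$, we use one local branch for both and write $u(p)$ and $u(q)$. Fix a compact neighbourhood $K\subseteq O$ of $\Delta$. We take the number $\eta$ below small enough for this convention to apply within distance $\eta$ of any point of $K$.
\smallskip

{\it Assertion 2.} There are $\epsilon_0,\eta,\mu>0$ with the following property. If $\|h-g\|_{\mathcal{C}^2}\leq\epsilon_0$ and $p,q\in X_b(h)$ satisfy $0<|p-q|\leq\eta$, then $(b,p)$ and $(b,q)$ lie in $K$ and
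\begin{equation} \label{eq:secant}
|u(p)-u(q)|\geq\mu\,|p-q|.
\end{equation}

\begin{proof} Otherwise there is a sequence of counterexamples with $\epsilon_0,\eta,\mu\to 0$. We may assume that $(b,p)$ and $(b,q)$ tend to a maximizer $(b_*,x)$ of $g$, and that $(q-p)/|q-p|$ tends to a unit vector $e\in T_xY$. Both $p$ and $q$ are critical points of $h(b,\cdot)$, and $h\to g$ in the $\mathcal{C}^2$--topology. So $e$ is in the kernel of the Hessian of $g(b_*,\cdot)$ at $x$. Hence $(b_*,x)\in\Delta$ and $e\in L$. Both points eventually lie in $K$, and $|u(p)-u(q)|/|p-q|$ has a positive limit by Assertion 1. This is a contradiction.
\end{proof}

Let $\rho$ be a smooth function with compact support in $O$ that equals $1$ near $K$. For $\epsilon>0$ and $0<\delta\leq 1$ put
\[g_\delta=g+\epsilon\,\delta^2\rho\cos(u/\delta),\qquad \mathcal{U}_\delta=\{h:\|h-g_\delta\|_{\mathcal{C}^2}<\delta^3\}.\]
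We have $\|g_\delta-g\|_{\mathcal{C}^2}\leq C\epsilon$ with $C$ independent of $\epsilon$ and $\delta$. Fix $\epsilon$ so small that, for all small $\delta$, the set $\mathcal{U}_\delta$ lies in the prescribed neighbourhood of $g$ and Assertion 2 applies to its elements. Notice that these elements tend uniformly to $g$ as $\delta\to 0$.
\smallskip

{\it Assertion 3.} Let $\delta$ be sufficiently small and let $h\in\mathcal{U}_\delta$. Then no points $p,q\in X_b(h)$ with $0<|p-q|\leq\eta$ satisfy either of the following:
\begin{itemize}
\item[(i)] $|u(p)-u(q)|=3\pi\delta$;
\item[(ii)] $|u(p)-u(q)|\leq 3\pi\delta$ and $u(p)=-u(q)$.
\end{itemize}

\begin{proof} Suppose that there are counterexamples, all of the same type, along a sequence $\delta\to 0$. By \eqref{eq:secant} we have $|p-q|\leq 3\pi\delta/\mu$. Passing to a subsequence, $(b,p)$ tends to a point $(b_*,x)\in K$, and $x$ maximizes $g(b_*,\cdot)$. Work in a chart around $x$ with one branch of $u$. Let $H\leq 0$ be the Hessian of $g(b_*,\cdot)$ at $x$ and let $\ell$ be the differential of $u(b_*,\cdot)$ there. We may assume that $(q-p)/\delta\to z_1$ and that $u(p)/\delta\to t_0$ modulo $2\pi$.

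The rescaled functions
\[\psi_\delta(z)=\delta^{-2}\bigl(h(b,p+\delta z)-h(b,p)\bigr)\]
are nonpositive, and they vanish together with their gradients at $0$ and at $(q-p)/\delta$. Their Hessians converge, uniformly on compact sets, to $H-\epsilon\cos(t_0+\ell(z))\,\ell\otimes\ell$. Hence they converge locally in the $\mathcal{C}^2$--topology to
\[\psi(z)=P(z)+\epsilon\cos\bigl(t_0+\ell(z)\bigr),\]
where $P$ is a polynomial with constant Hessian $H$, and so is concave. Both $0$ and $z_1$ are global maximizers of $\psi$ on $\R^N$.

In case (i) we have $\ell(z_1)=\pm 3\pi$. The cosine term takes the same value at $0$ and $2z_1/3$, and also at $z_1/3$ and $z_1$. Therefore
\begin{align*}
0&\geq\psi(z_1/3)+\psi(2z_1/3)-\psi(0)-\psi(z_1)\\
&=P(z_1/3)+P(2z_1/3)-P(0)-P(z_1).
\end{align*}
For a concave polynomial of degree at most two this is possible only if it is affine on the line $\R z_1$. It is then constant on that line, since $\psi$ is bounded above. But then the values of $\ell$ at two maximizers on the line differ by a multiple of $2\pi$, a contradiction.

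In case (ii) the numbers $u(p)/\delta$ are bounded and we may take $t_0$ to be their limit. Then $|t_0|\leq 3\pi/2$ and $\ell(z_1)=-2t_0$. If $t_0\neq 0$, then $\cos t_0<1$ and concavity gives
\[\psi(z_1/2)=P(z_1/2)+\epsilon>\frac{P(0)+P(z_1)}{2}+\epsilon\cos t_0=\frac{\psi(0)+\psi(z_1)}{2},\]
which is impossible. If $t_0=0$, then $z_1=0$ by \eqref{eq:secant}. Let $e$ be a limit of the directions of $q-p$, so that $\ell(e)\neq 0$, again by \eqref{eq:secant}. By Rolle's theorem the second derivative of $\psi_\delta$ along the segment from $0$ to $(q-p)/\delta$ vanishes somewhere. In the limit this gives $H(e,e)-\epsilon\,\ell(e)^2=0$, whereas the left hand side is negative.
\end{proof}

For $h\in\mathcal{U}_\delta$, declare $p,q\in X_b(h)$ to be \emph{adjacent} if $p=q$, or if $0<|p-q|\leq\eta$ and $|u(p)-u(q)|<3\pi\delta$. By \eqref{eq:secant}, adjacent points are at distance at most $3\pi\delta/\mu$.
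\smallskip

{\it Assertion 4.} Let $\delta$ be sufficiently small and let $h\in\mathcal{U}_\delta$. Then every finite subset of $X_b(h)$ that is connected under adjacency has diameter less than $\eta$.

\begin{proof} Otherwise take counterexamples with $\delta\to 0$ and $b\to b_*$ that converge in the Hausdorff metric. The distance between adjacent points tends to zero, so the limit is a connected set of diameter at least $\eta$. It is contained in the finite set $X_{b_*}(g)$, which is absurd.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cluster}] Fix $\delta$ so small that Assertions 3 and 4 hold and $3\pi\delta/\mu<\eta$. Put $\mathcal{U}=\mathcal{U}_\delta$ and $w=\rho u^2$.

(1) Adjacency is a closed condition by Assertion 3.(i). It is open at a pair of distinct adjacent points, because their distance is strictly less than $\eta$. It is also open at a pair with $p=q$: nearby pairs of distinct maximizers lie in $K$ by Assertion 2, and there $|u(p)-u(q)|$ tends to zero with $|p-q|$.

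(2) Let $S\subseteq X_b(h)$ be finite and connected under adjacency, with at least two points. By Assertions 2 and 4 the set $\{b\}\times S$ lies in $K$, and a single branch of $u$ is defined and injective on it. Suppose that $w=u^2$ attains its minimum over $S$ at two points $p\neq q$. Then $u(p)=-u(q)$, and $u$ takes no value on $S$ strictly between these two. Some step of a chain of adjacent points from $p$ to $q$ has to jump over that interval, so $|u(p)-u(q)|<3\pi\delta$. This contradicts Assertion 3.(ii).
\end{proof}

\section{Concluding remarks}

We have determined when the generic sufficiency of optimal design extends to a rule that follows the parameters continuously. It does for every number of agents with at most two parameters. It does for no number of agents $k\geq 2$ from six parameters on in the $\mathcal{C}^2$--topology, and from four on in the $\mathcal{C}^\infty$--topology. The two thresholds have different causes. The first is the exchange of tied alternatives along loops of parameters. The second is the merging of tied alternatives, which can force a dictator. By Theorem \ref{teo:suf}.(i), the $\mathcal{C}^\infty$--open set of Theorem \ref{teo:dict} is nowhere dense in the $\mathcal{C}^2$--topology when $d=4$ or $d=5$. We have not determined the order of differentiability at which one answer gives way to the other.

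The orientability of $B$ was used only for the parity statement in Lemma \ref{lem:ties}, but it cannot be omitted. If $B$ is not orientable, the construction of Lemma \ref{lem:realize} can be carried out for odd permutations of $d$ letters, by embedding $M$ around an orientation reversing loop. This excludes even $k$ already for $d=2$, and every $k\geq 2$ already for $d=5$.

\end{document}
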